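# Bounding the drift in frequency from a Hopf bifurcation to a relay oscillation, for chains of lags with a dead time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relay autotuner takes the frequency of a relay oscillation to be a frequency at which the plant's root locus crosses the imaginary axis. We find the worst case error of this identification, over all plants made of finitely many stable first order lags and a dead time. For these plants we prove that: (i) every symmetric, unimodal relay oscillation is within $1-\pi/\sqrt{12}\approx 9.31\%$ of a crossing in frequency, and within about $7.8^\circ$ in phase, (ii) at the first crossing, the autotuner's estimate of the ultimate gain errs by less than $4/\pi-1\approx 27.3\%$, and (iii) if the relay is replaced by $\tanh(\gamma y)$, then the branch of periodic orbits born at each crossing continues to infinite gain, and obeys the bounds in (i) throughout. None of the three constants can be lowered. If a right half plane zero is allowed, then the ratio of the two frequencies can be arbitrarily small.

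**Index terms:** Relay feedback, relay autotuning, Hopf bifurcation, describing function, log-concavity.

## I. Introduction

Relay autotuning [2] measures the frequency $\omega$ and the peak $M$ of a plant's output under relay feedback. It reports $\omega$ as the phase crossover frequency, and $4/(\pi M)$ as the ultimate gain.

Rabi [1] studies this loop with an ideal relay, and also with the smooth element $\tanh(\gamma y)$. The smooth loop has a Hopf bifurcation where the root locus crosses the imaginary axis, and it resembles the relay loop when $\gamma$ is large. So the frequency that the autotuner wants belongs to one end of a family of feedback loops, and the frequency that it measures belongs to the other end.

In [1] the two frequencies are said to be close, but no bound is given. It is also left open whether the Hopf cycle survives at all higher gains, with bounded size and period. We ask:

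*How far can the frequency drift between the Hopf bifurcation and the relay limit? Is there a bound that depends neither on the order of the plant, nor on its time constants?*

### A. Previous results on the frequency of oscillation

Exact equations for a symmetric relay oscillation are given by Tsypkin [3] and Åström [4]. They can be solved for one plant at a time. For low order models with a dead time, Li, Eskinat and Luyben [5] report errors in the ultimate gain between about $-18\%$ and $27\%$.

Rigorous error bounds for the describing function are given by Judd [6], and by Bergen et al. [7]. These have to be evaluated from the frequency response of the given loop. Megretski [8] bounds the period using the plant's step response. In discrete time, Tong, Grussler and Chong [9] use total positivity to bound the period of slow unimodal oscillations. If the impulse response is convex and decreasing after a delay, then their upper and lower bounds differ by a factor of about two.

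For smooth cyclic feedback loops, the existence of periodic orbits is classical [10], [11]. So is global continuation for one lag with a delay [12]. The general theorem of Alexander and Yorke [13] allows a Hopf branch to terminate, or its period to grow without bound. Manns, Best and Golubitsky [14] study insensitivity of the period close to the bifurcation.

We know of no earlier sharp bound on the frequency that holds over plants of all orders.

### B. Our results

We answer the question for chains of stable first order lags, with or without a dead time.

In Section III we bound the phase error of symmetric, unimodal relay oscillations. In Section IV we show that their worst case relative error in frequency is exactly $1-\pi/\sqrt{12}$. Third order plants already approach this value. We also show that no comparable bound holds for the non-minimum phase BRL-URF plants of [1].

In Section V we show that, at the first crossing, the worst case relative error in gain is exactly $4/\pi-1$. So the largest error seen in low order models is never exceeded by a longer chain.

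In Section VI we turn to the smooth loop. Every crossing starts a branch of orbits that reaches the relay limit, and the bounds on frequency and phase hold along the whole branch. For lag chains, this establishes the trend called (T1) in [1].

Our constants are sharp as bounds on absolute errors. We do not find the best one-sided bounds for an overestimated frequency, or for an underestimated gain. We make no claim about uniqueness or stability of the orbits.

## II. Preliminaries

### A. The lag chains

**Definition 1.** A *lag chain* is a plant with the transfer function
$$G(s)=\frac{e^{-Ls}}{(1+\tau_1s)\cdots(1+\tau_ns)},\qquad n\ge1,\quad \tau_1\ge\dots\ge\tau_n>0,\quad L\ge0 .$$

Any other positive DC gain merely rescales the output. The magnitude $|G(j\omega)|$ is strictly decreasing. The phase lag
$$\Phi(\omega)=L\omega+\sum_i\arctan(\tau_i\omega)$$
is strictly increasing and concave. For a positive odd integer $m$, the *crossing of index $m$* is the solution $\omega_m$ of $\Phi(\omega_m)=m\pi$, if there is one. The root locus passes through $j\omega_m$ at the gain $\gamma_m=1/|G(j\omega_m)|$. The ultimate gain is $\gamma_1$.

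### B. Waves and orbits

We measure time in radians of the oscillation. A *wave* is a bounded, piecewise continuous function with $p(t+\pi)=-p(t)$. A *half period* is an interval of length $\pi$. We write
$$p(t)=\sum_k \operatorname{Im}\big(p_ke^{jkt}\big).$$
Throughout, $k$ runs over positive odd integers.

At the frequency $\omega$, the periodic response $\mathcal G_\omega p$ of the plant has the coefficients $G(jk\omega)p_k$. The operator $\mathcal G_\omega$ is a convolution with a bounded kernel, which depends continuously on $\omega$ in $L^1$. It raises smoothness by at least one derivative.

Let $S_0(t)=\operatorname{sign}(\sin t)$. For $0<h\le\pi/2$, let $S_h(t)$ be the average of $S_0$ over $[t-h,t+h]$.

**Definition 2.** A *relay orbit* is a pair $(y,\omega)$ such that, after a time shift, $y=\mathcal G_\omega S_0$ and $y<0$ on $(0,\pi)$. A *smooth orbit* at the gain $\gamma$ is a pair $(y,\omega)$, where $y$ is a nonzero wave and $y=-\mathcal G_\omega\tanh(\gamma y)$.

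Our relay orbits are the symmetric, unimodal orbits of [1].

### C. Constants

The function
$$d(\tau)=\tau\ln\frac{2}{1+e^{-\pi/\tau}},\qquad \tau>0,$$
increases from $0$ to $\pi/2$. We put
$$\varepsilon_*=\max_{\tau>0}\big(\arctan\tau-d(\tau)\big),\qquad c=\frac{\pi}{\sqrt{12}}=0.906899\ldots,\qquad w=\frac1c .$$
The Appendix shows that $0.1361<\varepsilon_*<0.1365$, which is about $7.8^\circ$.

We shall use the elementary bounds $-\sin x\le0.22x$ and $\sin^2x\le\frac34x$ for $x\ge0$, and $\sin x\ge0.9968x$ for $0\le x\le\varepsilon_*$. We shall also use
$$\sum_{k\ge3}k^{-3}<0.0518,\qquad \sum_{k\ge3}(k-1)k^{-3}<0.182,\qquad \sum_{k\ge3}k^{-4}<0.015 .$$

## III. The phase error is at most $\varepsilon_*$

### A. Lags preserve the shape of a wave

A wave is *one-lobed* if, for some $a<b\le a+\pi$, it is continuous and positive on $(a,b)$, and zero on $(b,a+\pi)$. A continuous wave is *simple* if it has exactly one zero modulo $\pi$, with a nonzero derivative there. Simple waves are one-lobed.

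The next lemma is a strict form of the classical variation diminishing property on the circle [15].

**Lemma 1.** *If $G$ is a lag chain and $p$ is one-lobed, then $\mathcal G_\omega p$ is simple.*

*Proof.* The dead time only shifts a wave, so it suffices to treat one lag, $\tau q'+q=p$. The function $e^{t/\tau}q$ is strictly increasing on $[a,b]$, and constant on $[b,a+\pi]$. Since $q(a+\pi)=-q(a)$, it starts negative and ends positive. Its only zero lies in $(a,b)$, and there $\tau q'=p>0$. ∎

Call a $C^2$ wave $q$ *regular* if $q'$ is simple, and $q''/q'$ is strictly decreasing on the half period where $q'>0$. This quotient runs from $+\infty$ to $-\infty$, so $q''+\mu q'$ is one-lobed for every real $\mu$. By Lemma 1, the corresponding quotient for $\mathcal G_\omega q$ takes every real value exactly once. Hence lag chains take regular waves to regular waves.

### B. Comparison with an exponential

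We now compare the log-concave function $q'$ with an exponential that meets it twice. Such comparisons are a standard tool for log-concave densities; see for example [16].

**Lemma 2.** *Let $q$ be a regular wave with peak $M$, which crosses zero upwards at $t=0$. Then*
$$M\le\frac{\pi^2}{8}|q_1|,\qquad |\arg q_1|\le\varepsilon_* .$$

*Proof.* Put $\nu=q'$. Over any half period,
$$\int\nu(t)e^{jkt}\,dt=\frac{\pi}{2}\,k\,\overline{q_k}.\tag{1}$$

*Step 1: The bound on the peak.* For this step, shift time so that $\nu>0$ on $(0,\pi)$. Put $\beta=\arccos(2/\pi)$. For $x\in(\beta,\pi-\beta)$, let $E(t)=Ke^{-\lambda t}$ agree with $\nu$ at $x\pm\beta$.

Since $\nu$ vanishes at $0$ and $\pi$, the rate $\lambda$ tends to $-\infty$ as $x\downarrow\beta$, and to $+\infty$ as $x\uparrow\pi-\beta$. So we can choose $x$ with $\lambda=\cot x$. Then $x$ is the argument of
$$\int_0^\pi Ee^{jt}dt=K\,\frac{1+e^{-\lambda\pi}}{\lambda-j}.$$
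By log-concavity, $\nu-E$ has the sign of $\cos(t-x)-2/\pi$. Therefore
$$\frac\pi2|q_1|-\frac{4M}{\pi}\ \ge\ \int_0^\pi\Big(\cos(t-x)-\frac2\pi\Big)E\,dt\ =\ K\left[\frac{1+e^{-\lambda\pi}}{\sqrt{1+\lambda^2}}-\frac2\pi\,\frac{1-e^{-\lambda\pi}}{\lambda}\right].$$
With $\xi=\lambda\pi/2$, the bracket is nonnegative if $\xi^2\coth^2\xi\ge1+4\xi^2/\pi^2$. This holds, because $\sinh\xi/\xi\le e^{\xi^2/6}$ gives $\xi^2\coth^2\xi\ge1+2\xi^2/3$.

*Step 2: Reducing the bound on the phase to one integral.* Return to the original time origin. Then $\nu>0$ on $(a,b)$, where $a<0<b=a+\pi$. Write $\alpha=\varepsilon_*$. It suffices to prove that
$$J=\int_a^b\nu(t)\sin(t-\alpha)\,dt\le0 .$$
Indeed, the same inequality for the regular wave $-q(-t)$ reads $\int_a^b\nu\sin(t+\alpha)\,dt\ge0$. By (1), the two inequalities give $|\arg q_1|\le\alpha$.

Suppose first that $b\le2\alpha$. Pair the times $t_-<0<t_+$ in $(a,b)$ at which $q(t_-)=-q(t_+)$. Then
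$$\sin(t_+-\alpha)+\sin(t_--\alpha)=2\sin\Big(\frac{t_++t_-}{2}-\alpha\Big)\cos\frac{t_+-t_-}{2}\le0 .$$
Integrating with respect to $q(t_+)$ gives $J\le0$.

*Step 3: The case $b>2\alpha$.* Define $\bar\tau$ by $d(\bar\tau)=\pi/2-\alpha$. For $0<\tau\le\bar\tau$ put
$$d=d(\tau),\qquad t_1=d+2\alpha\le\pi-d,\qquad E(t)=\nu(0)e^{-t/\tau}.$$
For small $\tau$ we have $\nu(t_1)>E(t_1)$. Choose $\tau$ so that $\nu(t_1)=E(t_1)$, if this is possible. Otherwise take $\tau=\bar\tau$, in which case $\nu(t_1)>E(t_1)$ and $t_1=\pi-d$.

We work on the half period $I=(-d,\pi-d)$. The function $\nu$ is log-concave on $(a,b)$, and nonpositive on the rest of $I$. Hence $\nu\ge E$ on $(0,t_1)$, and $\nu\le E$ elsewhere on $I$. The function
$$g(t)=\sin(t-\alpha)-\sin(d+\alpha)\operatorname{sign}t$$
has the opposite pattern of signs. So $\int_Ig\nu\le\int_IgE$.

The term with $\operatorname{sign}t$ contributes to neither side. For $\nu$ this is because $q(\pi-d)-2q(0)+q(-d)=0$. For $E$ it follows from the definition of $d$. Thus $J\le\int_IE\sin(t-\alpha)\,dt$.

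Finally, $\int_IEe^{jt}dt$ has the argument $\arctan\tau-d(\tau)$, which lies in $(-\pi/2,\alpha]$. Hence $J\le0$. ∎

**Lemma 3.** *Let $G$ be a lag chain, and let $0\le h\le\pi/2$. Then $\mathcal G_\omega S_h$ is simple, and its upward zero is within $\varepsilon_*$ of $\Phi(\omega)$, modulo $2\pi$. The wave $\mathcal G_\omega S_0$ is nondecreasing on some half period, and its peak is at most $\frac\pi2|G(j\omega)|$.*

*Proof.* Simplicity follows from Lemma 1. Let $p^N$ be the odd wave with $p^N(\pi/2)=1$, whose derivative on $[-\pi/2,\pi/2]$ is proportional to
$$\tanh(N\cos t)\,\exp\big(-N\max(|t|-h,0)^2\big).$$
This wave is regular, and $p^N\to S_h$ in $L^1$. So the waves $\mathcal G_\omega p^N$ are regular, and converge uniformly to $\mathcal G_\omega S_h$. Their first harmonics are positive multiples of $\sin(t-\Phi(\omega))$. Apply Lemma 2, and let $N\to\infty$. ∎

### C. Balanced inputs

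The next definition lets us treat the relay and the smooth loop together.

**Definition 3.** A wave $u$ is *S-shaped* if it is a shift of $S_0$, or if it is $C^1$ and its derivative is positive and unimodal on some open half period. For a positive odd $m$, the pair $(u,\omega)$ is *balanced with index $m$* if $u$ is S-shaped, $|\Phi(\omega)-m\pi|<\pi/2$, and
$$\sum_k k\,|u_k|^2\operatorname{Im}G(jk\omega)=0 .\tag{2}$$

For smooth $u$ and $y=\mathcal G_\omega u$, Equation (2) says that $\int_0^{2\pi}u\,y'\,dt=0$. This holds when $u$ is a function of $y$, as observed by Groszkowski [17].

For $u=S_0$, Equation (2) is Tsypkin's condition $y(0)=0$. A relay orbit has its upward zero at $\pi$. So by Lemma 3, its input is balanced with some index $m$. We call $m$ the *index of the orbit*.

**Theorem 1 (phase).** *Let $G$ be a lag chain, and let $(u,\omega)$ be balanced with index $m$. Then*
$$|\Phi(\omega)-m\pi|\le\varepsilon_*,\qquad\text{and}\qquad k|u_k|\le|u_1|\ \text{ for all }k .$$

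*Proof.* For the square wave, use Lemma 3. Otherwise, let $V,V'$ be independent random variables, with density proportional to $u'$ on the half period where $u'>0$. By (1), $k^2|u_k|^2$ is a fixed multiple of $\mathbb E\cos k(V-V')$.

The difference $V-V'$ is unimodal, by a result of Hodges and Lehmann [18]. Here is the reason. The law of $V$ is a mixture of uniform laws on nested intervals. For two such intervals, the density of the difference is nonincreasing on moving away from $0$.

Being also symmetric, the law of $V-V'$ is a mixture of uniform laws on intervals $[-H,H]$, with $0<H\le\pi$. Hence
$$k^2|u_k|^2=\text{const}\cdot\mathbb E\,\frac{\sin kH}{kH}.$$
Since $\sin kH\le k\sin H$, we get $k|u_k|\le|u_1|$. In particular $u_1\ne0$, so $H<\pi$ with positive probability.

Equation (2) now reads $\mathbb E[F(H)/H]=0$, where
$$F(h)=\sum_kk^{-2}\sin(kh)\operatorname{Im}G(jk\omega).$$
The function $F$ is continuous, with $F(\pi)=0$ and $F(\pi-h)=F(h)$. So it vanishes at some $h\in(0,\pi/2]$. But $F(h)=\frac{\pi h}{4}(\mathcal G_\omega S_h)(0)$. By Lemma 3, $\Phi(\omega)$ is within $\varepsilon_*$ of a multiple of $\pi$, and this multiple must be $m\pi$. ∎

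**Example 1 (the phase bound is attained).** Take one lag $\tau$, and $L=\pi-d(\tau)$. At $\omega=1$, the response of the lag to $S_0$ equals $1-e^{(d(\tau)-t)/\tau}$ on $[0,\pi]$. The dead time moves its upward zero to $\pi$. So we have a relay orbit of index $1$, with
$$\Phi(1)-\pi=\arctan\tau-d(\tau),\qquad M=\tanh\frac{\pi}{2\tau}.$$
The maximizing $\tau$ gives equality in Theorem 1.

## IV. The frequency error is below $1-\pi/\sqrt{12}$

A small phase error can hide a large frequency error, if the phase curve is flat. We show that a flat phase curve forces the harmonics to be weak.

### A. Two slopes that control the harmonics

Let $G$ be a lag chain, and let $(u,\omega)$ be balanced with index $m$. Choose the unit of time so that $\omega=1$. Put
$$\theta_i=\arctan\tau_i,\qquad s_i=\sin^2\theta_i,\qquad \sigma=\sum_is_i,\qquad \psi=\Phi'(1)=L+\sum_i\sin\theta_i\cos\theta_i .$$
Here $\sigma$ is the rate of roll-off of the Bode magnitude plot, and $\psi$ is the slope of the phase lag. For $x>0$ put
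$$\rho_x=\frac{|G(jx)|}{|G(j)|}=\prod_i\big(1+(x^2-1)s_i\big)^{-1/2}.$$

Let $F$ be convex on $[0,1]$, with $F(0)=0$. Moving two of the $s_i$ apart, while keeping their sum, cannot decrease $\sum F(s_i)$. Hence
$$\sum_iF(s_i)\le\sigma F(1),\qquad\text{and}\qquad \sum_iF(s_i)\le F(1)+F(\sigma-1)\ \text{ if }1\le\sigma\le2 .\tag{3}$$
Applied to $\ln\rho_k$, this gives
$$\rho_k\le k^{-\sigma},\qquad\text{and}\qquad \rho_k\le\frac{1}{k\sqrt{1+(k^2-1)(\sigma-1)}}\ \text{ if }1\le\sigma\le2 .\tag{4}$$
The last expression is at most $k^{-2}(\sigma-1)^{-1/2}$. We also have
$$\Phi(1)-\psi=\sum_i(\theta_i-\sin\theta_i\cos\theta_i).\tag{5}$$
Each summand is an increasing, convex function of $s_i$, since its derivative is $\tan\theta_i$.

Put $\xi_k=\Phi(k)-m\pi$. By Theorem 1, $|\xi_1|\le\varepsilon_*$, and (2) takes the form
$$\sin\xi_1+\sum_{k\ge3}\eta_k\frac{\rho_k}{k}\sin\xi_k=0,\qquad 0\le\eta_k\le1 .\tag{6}$$
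As $\Phi$ is increasing and concave,
$$\xi_1\le\xi_k\le\xi_1+(k-1)\psi.\tag{7}$$

### B. Oscillations that are faster than the crossing

Let $B=2$ if $\sigma\le5/4$, let $B=(\sigma-1)^{-1/2}$ if $5/4\le\sigma\le2$, and let $B=1$ if $\sigma\ge2$.

**Lemma 4.** *If $\xi_1>0$, then $0<1-\omega_m<0.0425B\le0.085$.*

*Proof.* The crossing exists, and concavity gives $0<1-\omega_m\le\xi_1/\psi$.

Let $\sigma\le5/4$. By (3) and (5),
$$\psi\ge\pi+\xi_1-\frac\pi2-\Big(\frac\pi6-\frac{\sqrt3}{4}\Big)>1.48+\xi_1 .$$
Hence $\xi_1/\psi<0.1365/1.6165<0.085$.

Let $\sigma>5/4$. Then $\rho_k\le Bk^{-2}$. By (6), (7) and $-\sin x\le0.22x$,
$$0.9968\,\xi_1\le0.22B\,(0.0518\,\xi_1+0.182\,\psi).$$
As $B\le2$, this gives $\xi_1/\psi<0.0412B$. ∎

### C. Oscillations that are slower than the crossing

**Lemma 5.** *If $\xi_1<0$, then $\Phi(w)>m\pi$. So the crossing exists, and $1<\omega_m<w$.*

*Proof.* Put $D=-\xi_1$, and suppose that $\Phi(w)\le m\pi$. For $x\ge1$ we have $\Phi'(x)\ge\psi/x^2$. Hence $D\ge\Phi(w)-\Phi(1)\ge(1-c)\psi$, and so
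$$\psi\le10.75D<1.47 .\tag{8}$$
We reach a contradiction in four steps.

*Step 1: The index is $1$.* If $m\ge3$, then (3) and (5) give $\frac\pi2\sigma\ge3\pi-D-\psi$, so that $\sigma>4$. By (4) and (6)–(8),
$$\sin D\le\psi\sum_{k\ge3}(k-1)k^{-5}<0.015\,\psi<0.17D ,$$
which is false.

*Step 2: We have $D<0.056$ and $n\ge2$.* If $\sigma\ge2$, then $\sin D<0.0518$ by (4) and (6), and both claims follow.

Let $\sigma<2$, and write $\max(\sigma-1,0)=\cos^2\varphi$ with $0<\varphi\le\pi/2$. For $s=\sin^2\theta$ define $\chi(s)=w\theta-\arctan(w\tan\theta)$. Its derivative
$$\chi'(s)=\frac{w(w^2-1)}{2}\cdot\frac{\sqrt s}{\big(1+(w^2-1)s\big)\sqrt{1-s}}$$
is increasing, because $w^2<2$. Now
$$\sum_i\chi(s_i)=w\Phi(1)-\Phi(w)\ge(w-1)\pi-wD=2\chi(1)-wD .$$
With (3), this gives
$$D\ \ge\ \frac{\chi(1)-\chi(\cos^2\varphi)}{w}=\varphi-c\arctan(c\tan\varphi)=:\ell(\varphi).$$
The function $\ell$ is increasing and concave, with
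$$\ell(1/3)=0.05739\ldots,\qquad \ell(\pi/3)=0.13677\ldots>\varepsilon_* .$$
So $\varphi<\pi/3$. In particular $\sigma>1$, and $n\ge2$.

By (4) and (6), we get $D\le0.052\sec\varphi$. The concave function $\ell(\varphi)-0.052\sec\varphi$ is positive at $1/3$ and at $\pi/3$, and hence between them. Therefore $\varphi<1/3$, and $D\le0.052\sec(1/3)<0.056$.

*Step 3: The two slowest lags are nearly integrators.* Put $\beta_i=\pi/2-\theta_i$ for $i=1,2$, and $\beta=\beta_1+\beta_2$. We claim that
$$\beta\le6.3D .\tag{9}$$
By (8), $\psi<0.602$. If $\theta_3>\pi/4$, then $\theta_2$ and $\theta_3$ both lie in $(\pi/4,3\pi/8)$, which makes $\psi>0.7$. So $\theta_i\le\pi/4$ for all $i\ge3$, and
$$0\le\beta-D=L+\sum_{i\ge3}\theta_i\le\frac\pi2\psi<0.95 .$$
Since $|\sin|$ is subadditive,
$$\psi\ge\tfrac12\sin2\beta+\tfrac12\sin2(\beta-D)=\sin(2\beta-D)\cos D .$$
Thus $\sin(2\beta-D)\le10.77D<0.604$. As $0<2\beta-D<2$, this angle is acute. On $[0,0.604]$ we have $\arcsin x\le1.074x$. Hence $2\beta-D\le11.6D$, which is (9).

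*Step 4: The harmonics are too weak to satisfy (6).* Write $\Phi(x)-\pi=P(x)-N(x)$, where
$$P(x)=Lx+\sum_{i\ge3}\arctan(\tau_ix),\qquad N(x)=b_1(x)+b_2(x),\qquad b_i(x)=\arctan\frac{1}{\tau_ix}.$$
The derivative of $xN(x)$ is $\sum_{i\le2}(b_i-\sin b_i\cos b_i)$. For $x\ge1$ it lies in $[0,\frac23\beta^3]$. Our supposition says that $P(w)\le N(w)$. So $wP(w)\le kN(k)$ for $k\ge3$, and by (9),
$$wP(w)-P(1)\le wN(w)-N(1)+D\le D+\tfrac23(w-1)\beta^3\le D(1+18D^2).$$
Next, $xP(x)$ is a concave function of $x^2$, because
$$x\arctan(\tau x)=\int_0^\tau \frac{x^2}{1+r^2x^2}\,dr .$$
Extrapolating from $x^2=1$ and $x^2=w^2$, we get for $k\ge3$:
$$\xi_k\le\kappa_kD\,(1+18D^2),\qquad\text{where}\quad \kappa_k=\frac{k^2-w^2}{k(w^2-1)}\ge4k .$$
The two slowest lags also give
$$k^2\rho_k\le\frac{1}{\cos\beta_1\cos\beta_2}\le\frac1{\cos\beta}\le\frac{1}{1-20D^2}.$$
Inserting these bounds in (6),
$$\sin D\le\frac{1+18D^2}{1-20D^2}\sum_{k\ge3}\frac{\min(1,\kappa_kD)}{k^3}.\tag{10}$$

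This is where the value of $w$ matters. We have $\sum_{k\ge1}k^{-2}=\pi^2/8=w^2\sum_{k\ge1}k^{-4}$, and therefore $\sum_{k\ge3}\kappa_k/k^3=1$. So the sum in (10) is at most $D-\sum_{k\ge3}f(k)$, where
$$f(x)=\frac{\max(4Dx-1,0)}{x^3}.$$
The function $f$ is unimodal, and $f(1)=0$. Its integral is $8D^2$, and its maximum is $\frac4{27}(4D)^3<D^2$. Hence
$$\sum_{k\ge3}f(k)\ge\frac12\int_0^\infty f-\max f\ge3D^2 .$$
Now (10) yields
$$(1-D^2/6)(1-20D^2)\le(1+18D^2)(1-3D).$$
This forces $D\ge1/13$, contradicting Step 2. ∎

### D. The sharp bound

**Theorem 2 (frequency).** *Let $G$ be a lag chain, and let $(u,\omega)$ be balanced with index $m$. Then the crossing $\omega_m$ exists, and*
$$\left|\frac{\omega}{\omega_m}-1\right|<1-\frac{\pi}{\sqrt{12}} .$$
*In particular, this holds for every relay orbit of index $m$.*

*Proof.* If $\xi_1=0$, then $\omega=\omega_m$. Otherwise, Lemmas 4 and 5 give $c<\omega/\omega_m<1/0.915$. Finally, $1/0.915<1.093<2-c$. ∎

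**Example 2 (the constant cannot be lowered).** Take
$$G(s)=\frac{1}{(1+Ns)^2(1+2s/N)},\qquad\text{for which}\quad\omega_1^2=1+N^{-2}.$$
Theorem 4 below provides a relay orbit of index $1$. For any such orbit, (2) reads
$$\sum_k\frac{k^2\omega^2-\omega_1^2}{(k^2\omega^2+N^{-2})^2(1+4k^2\omega^2/N^2)}=0 .$$
Let $N\to\infty$. By Theorem 2, $\omega$ stays in a compact subset of $(0,\infty)$. By dominated convergence, every limit point satisfies $\omega^2\pi^2/8=\pi^4/96$. Hence $\omega/\omega_1\to\pi/\sqrt{12}$.

**Example 3 (one right half plane zero destroys the bound).** For $b>0$, the plant $(b-s)/(s+1)^2$ is BRL-URF in the sense of [1]. Its only crossing frequency is $\sqrt{1+2b}$.

In unscaled time, apply a square wave that equals $+1$ on $(0,T)$. The periodic response at $t=0$ is
$$(1+b)\frac T2\operatorname{sech}^2\frac T2-b\tanh\frac T2 .$$
This vanishes when $\sinh T/T=1+1/b$. Then $e^ty(t)$ is strictly convex on $[0,T]$, and zero at both ends. So $y<0$ on $(0,T)$, and we have a relay orbit. As $b\to0$, its frequency $\pi/T$ tends to $0$, while the crossing frequency tends to $1$.

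## V. The gain error is below $4/\pi-1$

**Theorem 3 (gain).** *Let a lag chain have a relay orbit of index $1$, with peak $M$. Then $1<M\gamma_1<7/4$. Hence the estimate $\widehat\gamma=4/(\pi M)$ satisfies*
$$\left|\frac{\widehat\gamma}{\gamma_1}-1\right|<\frac4\pi-1 ,$$
*and this constant cannot be lowered.*

*Proof.* Keep the notation of Section IV. We have $\sigma\le\frac34(\pi+\varepsilon_*)<2.46$. Put $R=|G(j)|/M$, so that $M\gamma_1=1/(R\rho_{\omega_1})$. By Lemma 3, $R\ge2/\pi$.

*Step 1: The upper bound.* Since $\omega_1<w$, we have $1/\rho_{\omega_1}\le e^{(w^2-1)\sigma/2}\le e^{0.108\sigma}$. If $\sigma\le1$, then
$$M\gamma_1\le\frac\pi2e^{0.108}=1.74994\ldots$$
If $\sigma\ge1$, we bound $M$ by its Fourier series:
$$M\gamma_1\le\frac4\pi e^{0.108\sigma}\sum_{k\ge1}\frac{\rho_k}{k}.$$
On $[1,2]$, insert the second bound in (4). Every term becomes log-convex in $\sigma$, so the maximum is at an end point. At $\sigma=1$ the value is again $\frac\pi2e^{0.108}$. For $2\le\sigma<2.46$ the value is below $\frac4\pi\cdot1.0518\,e^{0.2657}<1.747$.

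*Step 2: The lower bound.* Let $V$ have the density $y'/(2M)$ on the half period where $y$ rises. Put $X=\cos(V-\Phi(1))$. By (1),
$$\mathbb EX=R,\qquad \mathbb E(4X^3-3X)\le\rho_3R .$$
Since $R>1/2$, we have $(X-R)^2(X+2R)\ge0$, and so $\mathbb EX^3\ge R^3$. Therefore
$$R^2\le\frac{3+\rho_3}{4}<1 .$$
This settles the case $\omega_1\ge1$.

Let $\omega_1<1$. By (3), $\rho_{\omega_1}\le\omega_1^{-\sigma}$. By Lemma 4, $-\ln\omega_1\le0.0445B$. So it suffices to show that
$$\Lambda=\ln\frac{3+\rho_3}{4}+0.089B\sigma<0 .$$
On each of $[0,1]$ and $[1,5/4]$, the bounds (4) majorize $\Lambda$ by a convex function of $\sigma$. Its values at $\sigma=0,\ 1,\ 5/4$ are
$$0,\qquad \ln\tfrac56+0.178<-0.004,\qquad \ln\frac{3+3^{-3/2}}{4}+0.2225<-0.002 .$$
For $5/4\le\sigma<2.46$ we have $\rho_3\le3^{-3/2}$ and $B\sigma\le5/2$, so the last value is again an upper bound. As $\sigma>0$, we get $\Lambda<0$ in all cases.

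*Step 3: The relative error.* We have shown that $16/(7\pi)<\widehat\gamma/\gamma_1<4/\pi$, and $16/(7\pi)>2-4/\pi$. For sharpness, let $\tau\to0$ in Example 1. Then $M\to1$ and $\gamma_1\to1$. ∎

By the Nyquist criterion, a positive gain stabilizes such a plant exactly when it is below $\gamma_1$. So the proportional gain $1/M$, read off an orbit of index $1$, always stabilizes a lag chain. No larger fixed multiple of $1/M$ has this property.

## VI. The Hopf cycle persists up to the relay limit

To apply Theorems 1 and 2 to a smooth orbit, we need its input to be S-shaped. The hyperbolic tangent need not preserve regular waves. So we follow a weaker property along the branch.

**Definition 4.** Let $z$ be a smooth wave such that $z'$ is simple. Let $t_0$ be its upward zero, and put $\mu_0=-z''(t_0)/z'(t_0)$. We call $z$ *tame* if $z''+\mu z'$ is simple, for every $\mu$ in the closed interval with ends $0$ and $\mu_0$.

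Tameness is an open condition in $C^3$, and $\sin t$ is tame.

**Lemma 6.** *Let $G$ be a lag chain, and let $r,\gamma>0$. Suppose that the nonzero wave $z$ satisfies $rz=-\gamma\,\mathcal G_\omega v$, where $v=\tanh(rz)$. If $z$ is a $C^3$ limit of tame waves, then $z$ is tame and $v$ is S-shaped.*

*Proof.* On its rising half period, a tame wave has a unimodal derivative. So the limit $z'$ is nonnegative and unimodal on some half period $(a,a+\pi)$. Hence $z'$ and $v'$ are one-lobed. By the equation and Lemma 1, $z'$ is simple.

Put $Q=z''/z'$ on $(a,a+\pi)$. Passing to a subsequence, assume that $\mu_0\ge0$ for the approximating waves. The other sign is handled by the mirror image of the argument below.

For a tame wave, the quotient runs from $+\infty$ to $-\infty$, and takes each value in $[-\mu_0,0]$ exactly once. In the limit we get a maximum point $t_1\le t_0$ of $z'$, such that:

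- $Q\ge0$ on $(a,t_1]$,
- $Q$ is nonincreasing on $[t_1,t_0]$, from $0$ to $-\mu_0$, and
- $Q\le-\mu_0$ on $[t_0,a+\pi)$.

Now
$$\frac{v''}{v'}=Q-2rz'\tanh(rz).$$
The term added to $Q$ is positive before $t_0$, and negative after $t_0$. On $[t_1,t_0]$ it is strictly decreasing, because $z'$ is positive and nonincreasing, while $-\tanh(rz)$ decreases strictly to $0$.

Hence $v''/v'$ is positive before $t_1$, strictly decreasing on $[t_1,t_0]$, and below $-\mu_0$ after $t_0$. So it takes each value in $[-\mu_0,0]$ exactly once. Thus $v''+\mu v'$ is one-lobed for $0\le\mu\le\mu_0$.

Taking $\mu=0$ shows that $v$ is S-shaped. By the equation and Lemma 1, each of the waves $z''+\mu z'$ is simple. ∎

**Theorem 4 (the whole branch).** *Let a lag chain have a crossing of index $m$. Then there is a connected set of triples $(\gamma,y,\omega)$, consisting of the Hopf point $(\gamma_m,0,\omega_m)$ and of smooth orbits, such that:*

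1. *it contains an orbit at every gain $\gamma>\gamma_m$,*
2. *every orbit in it satisfies $|y|\le1$, and*
$$\left|\frac{\omega}{\omega_m}-1\right|<1-\frac{\pi}{\sqrt{12}},\qquad|\Phi(\omega)-m\pi|\le\varepsilon_*,$$
3. *every sequence in it with $\gamma\to\infty$ has a subsequence converging uniformly to a relay orbit of index $m$.*

*Proof.* We continue in the amplitude, and recover the gain afterwards.

*Step 1: A noncompact component of solutions.* Write $\gamma y=rz$, where $r\ge0$, $z=\sin t+\zeta$, and $\zeta$ lies in the Banach space of continuous waves with $\zeta_1=0$. Put $U=\tanh(rz)/r$, with $U=z$ when $r=0$.

Let $\Omega$ be the set of $(r,\zeta,\omega)$ with $r\ge0$, $\omega>0$ and $\operatorname{Re}U_1>0$. On $\Omega$ define $\gamma=1/|G(j\omega)U_1|$, and consider
$$\Phi(\omega)=m\pi+\arg U_1,\qquad \zeta=-\gamma\,\Pi\,\mathcal G_\omega U,\tag{11}$$
where $\Pi$ deletes the first harmonic. These equations give $z=-\gamma\mathcal G_\omega U$. So each solution with $r>0$ yields a smooth orbit $y=rz/\gamma$.

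In the unknowns $(\zeta,\omega)$, the system (11) is a locally compact perturbation of the identity. At $r=0$ its only solution is $(0,\omega_m)$, because $\gamma_m|G(jk\omega_m)|<1$ for $k\ge3$. For the same reason, and because $\Phi'>0$, the linearization there is invertible.

We use the Leray–Schauder continuation principle [19], [20] in the following form. If such a system, posed on a relatively open subset of $\{r\ge0\}$, has exactly one solution at $r=0$, with nonzero degree, then the connected component of solutions through that point is not compact. Call this component $\mathcal K$.

*Step 2: All orbits in $\mathcal K$ have balanced inputs.* Since $\mathcal G_\omega$ raises smoothness, solutions of (11) are smooth, and convergence of solutions implies convergence in $C^3$. So the tame solutions form an open subset of $\mathcal K$. This subset contains the only point with $r=0$, and it is closed by Lemma 6. Hence it is all of $\mathcal K$.

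By Lemma 6 again, the input $u=-\tanh(\gamma y)$ is S-shaped whenever $r>0$. It satisfies (2), being a function of $y$. By (11), it is balanced with index $m$. Theorems 1 and 2 give the bounds on $\omega$ and $\Phi(\omega)$. Also $|y|\le1$, since the impulse response is a probability density.

*Step 3: The gain is unbounded on $\mathcal K$.* By Theorem 1, on $\mathcal K$ we have $|\arg U_1|\le\varepsilon_*$ and $|U_k|\le|U_1|/k$. Therefore
$$|z_k|\le\frac{|G(jk\omega)|}{k\,|G(j\omega)|}\le\frac{C}{k^2},$$
with one constant $C$ for all of $\mathcal K$. So the pairs $(z,\omega)$ range over a relatively compact set, with $\omega$ bounded away from $0$.

Take a sequence in $\mathcal K$ with $r$ bounded, and pass to a convergent subsequence. In the limit $U\ne0$, because $z_1=1$. The inequalities $|U_k|\le|U_1|/k$ then force $U_1\ne0$. As $|\arg U_1|\le\varepsilon_*$, the limit lies in $\Omega$, and hence in $\mathcal K$.

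Thus each set $\mathcal K\cap\{r\le r_0\}$ is compact, and so $r$ is unbounded on $\mathcal K$. Since $|U_1|\le4/(\pi r)$, we have $\gamma\ge\pi r/4$. By connectedness, $\gamma$ takes every value above $\gamma_m$.

*Step 4: The relay limit.* If $\gamma\to\infty$ along $\mathcal K$, then $r\to\infty$ by the compactness just shown. Along a subsequence, $(z,\omega)$ converges to some $(z_\infty,\omega_\infty)$, with $z_\infty\ne0$.

On some half period, $z_\infty$ rises from its minimum to its maximum, and is first convex and then concave. Such a function cannot vanish on an interval. So $u\to-\operatorname{sign}z_\infty$ in $L^1$, and this limit is a square wave.

Hence $y$ converges uniformly to $y_\infty=-\mathcal G_{\omega_\infty}\operatorname{sign}z_\infty$, which is nonzero. Since $y=rz/\gamma$, the limit is a positive multiple of $z_\infty$. So $(y_\infty,\omega_\infty)$ is a relay orbit, and its index is $m$. ∎

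By Example 2 and the third statement, the frequency constant in Theorem 4 cannot be lowered either. Theorems 2 and 4 also make precise, for lag chains, the link between crossings and oscillations that is suggested in [1].

**Corollary 4.1.** *A lag chain has a relay orbit of index $m$ if and only if its root locus has a crossing of index $m$.*

## Appendix. The value of $\varepsilon_*$

We have $d(\tau)=\pi/2-\tau\ln\cosh(\pi/2\tau)$, and so
$$d''(\tau)=-\frac{\pi^2}{4\tau^3}\operatorname{sech}^2\frac{\pi}{2\tau}.$$
Thus $d$ is strictly concave. Its limits are $0$ and $\pi/2$, so it is increasing.

Put $f(\tau)=\arctan\tau-d(\tau)$, and $\lambda=1/\tau$. Then $f''$ has the sign of
$$\pi(1+\lambda^2)-2\sqrt2\cosh(\pi\lambda/2).$$
As a power series in $\lambda^2$, this has a positive constant term, and all its other coefficients are negative. It is negative at $\lambda=1$. So $f$ is concave up to some $\tau_c>1$, and convex beyond it. Since $f\to0$ at infinity, $f$ is decreasing beyond $\tau_c$.

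To six decimal places,
$$f(0.80)=0.135832,\qquad f(0.85)=0.136161,\qquad f(0.90)=0.136006 .$$
By concavity, the maximum is attained in $[0.80,0.90]$, and
$$0.1361<f(0.85)\le\varepsilon_*\le2f(0.85)-f(0.80)<0.1365 .$$

## References

[1] M. Rabi, "Predicting oscillations in relay feedback systems, using fixed points of Poincaré maps, and Hopf bifurcations," arXiv:2306.03394, 2023.

[2] K. J. Åström and T. Hägglund, "Automatic tuning of simple regulators with specifications on phase and amplitude margins," *Automatica*, vol. 20, pp. 645–651, 1984.

[3] Y. Z. Tsypkin, *Relay Control Systems*. Cambridge University Press, 1984.

[4] K. J. Åström, "Oscillations in systems with relay feedback," in *Adaptive Control, Filtering, and Signal Processing*. Springer, 1995, pp. 1–25.

[5] W. Li, E. Eskinat, and W. L. Luyben, "An improved autotune identification method," *Ind. Eng. Chem. Res.*, vol. 30, pp. 1530–1541, 1991.

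[6] F. F. Judd, "Error bounds for approximate analysis of self-oscillations in autonomous relay control systems," *Int. J. Control*, vol. 25, pp. 557–574, 1977.

[7] A. R. Bergen, L. O. Chua, A. I. Mees, and E. W. Szeto, "Error bounds for general describing function problems," Memorandum UCB/ERL M81/55, University of California, Berkeley, 1981.

[8] A. Megretski, "Global stability of oscillations induced by a relay feedback," in *Proc. 13th IFAC World Congress*, 1996, pp. 1931–1936.

[9] K. Tong, C. Grussler, and M. S. Chong, "Unimodal self-oscillations and their sign-symmetry for discrete-time relay feedback systems with dead zone," arXiv:2603.15393, 2026.

[10] S. Hastings, J. Tyson, and D. Webster, "Existence of periodic solutions for negative feedback cellular control systems," *J. Differential Equations*, vol. 25, pp. 39–64, 1977.

[11] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, pp. 367–421, 1990.

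[12] J. Mallet-Paret and R. D. Nussbaum, "Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation," *Ann. Mat. Pura Appl.*, vol. 145, pp. 33–128, 1986.

[13] J. C. Alexander and J. A. Yorke, "Global bifurcations of periodic orbits," *Amer. J. Math.*, vol. 100, pp. 263–292, 1978.

[14] S. Manns, J. Best, and M. Golubitsky, "Period homeostasis near Hopf bifurcation," arXiv:2608.04126, 2026.

[15] J. C. Mairhuber, I. J. Schoenberg, and R. E. Williamson, "On variation diminishing transformations on the circle," *Rend. Circ. Mat. Palermo*, vol. 8, pp. 241–270, 1959.

[16] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, pp. 541–559, 1995.

[17] J. Groszkowski, "The interdependence of frequency variation and harmonic content, and the problem of constant-frequency oscillators," *Proc. IRE*, vol. 21, pp. 958–981, 1933.

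[18] J. L. Hodges and E. L. Lehmann, "Matching in paired comparisons," *Ann. Math. Statist.*, vol. 25, pp. 787–791, 1954.

[19] J. Leray and J. Schauder, "Topologie et équations fonctionnelles," *Ann. Sci. École Norm. Sup.*, vol. 51, pp. 45–78, 1934.

[20] J. Mawhin, "Leray–Schauder degree: a half century of extensions and applications," *Topol. Methods Nonlinear Anal.*, vol. 14, pp. 195–228, 1999.
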